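# Exact Sampling Conditions for Stationary Limit Points of Trust Region Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study trust region algorithms that minimize a continuously differentiable expectation of Lipschitz functions over a compact convex set, using a changing average of i.i.d. sample functions and consistent model gradients. Suppose first that the sample functions are almost surely strictly differentiable at each point and have square integrable Lipschitz constants, and that the weights are deterministic and obey the strong law. Then all nonanticipating runs on all such problems almost surely have only stationary limit points if and only if the changes to the weights of previously inspected observations have summable Euclidean norms. We also find the exact condition for one growing sample when the Lipschitz constant $K$ is merely integrable. It holds for all nondecreasing sample sizes if $K\log\log K$ is integrable, and it can fail otherwise. Strict differentiability can be dropped if the effective sample size grows superlinearly, but not if it grows linearly. No Sard condition is used.

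## 1 Introduction

Consider the problem

$$
\min_x\ f(x):=\mathbb E[F(x,\zeta)]\quad\text{s.t.}\quad x\in\mathcal X\subset\mathbb R^l \tag{P}
$$

where $\mathcal X$ is compact and convex and $F(\cdot,\zeta)$ is Lipschitz with constant $K(\zeta)$. The expectation is not available. At iteration $n$, an algorithm works with a weighted average of i.i.d. sample functions,

$$
f_n(x):=\sum_i w_i^nF(x,\zeta_i), \tag{1}
$$

and moves to a point with $f_n(x_{n+1})\le f_n(x_n)$. We ask which weights ensure that every limit point of $\{x_n\}$ lies in the set $S$ of stationary points of (P).

The manuscript [1] pursues this conclusion for line search and trust region algorithms, with no rate imposed on the approximations. It proves that $\limsup f(x_n)\le\sup_Sf$. It obtains stationarity only under two unverified hypotheses on the iterates (A 6.5 and A 6.6 there). The obstacle is that each change of $f_n$ can undo some of the decrease already achieved. The usual remedies are a Sard condition on $f$ [2], or sample sizes tied to the trust region radius [3, 4].

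There is a second obstacle. The trust region analysis in [1] needs $f_n\to f$ in the Lipschitz norm. The proof of this in [1, Section 3] assumes that the gradient of a Lipschitz function is continuous on the set where it exists, which fails for $x^2\sin(1/x)$. Tian and Royset showed that uniform laws of this kind can fail [5], and gave sufficient conditions for them [6].

We resolve both difficulties for the unmodified trust region algorithm of [1]. In this summary $f$ is continuously differentiable, the model gradients are consistent, and the iterates depend only on observations already inspected. In the first two results, $F(\cdot,\zeta)$ is also almost surely strictly differentiable at each point.

**General weights.** Let $a_n$ be the Euclidean norm of $w^{n+1}-w^n$, restricted to the observations inspected up to iteration $n$. Suppose that the weights are deterministic and obey the strong law, and that $\mathbb EK^2<\infty$. Then stationarity is guaranteed if and only if

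$$
\sum_n a_n<\infty. \tag{2}
$$

Weight placed on new observations does not enter this condition. Some examples follow.

| Sampling scheme | $a_n$ | Condition (2) |
|---|---|---|
| First $N_n$ observations, $N_n\uparrow\infty$ | $\le 2(N_n^{-1/2}-N_{n+1}^{-1/2})$ | always holds |
| Fresh batches of size $N_n$ | $N_n^{-1/2}$ | $\sum N_n^{-1/2}<\infty$ |
| One new observation with weight $(n+2)^{-\alpha}$, old weights scaled down, $0<\alpha\le1$ | $\asymp n^{-3\alpha/2}$ | $\alpha>2/3$ |
| First $N_n$ observations, $N_n=2,1,4,3,\dots$ | $\ge1/N_n$ at each decrease | fails |
| First $n+1$ observations, with one more inspected | $\ge1/(n+2)$ | fails |

**One growing sample with $\mathbb EK<\infty$.** This is the moment assumption of [1]. The exact condition is (3) below. It holds for all nondecreasing sample sizes, including sizes chosen by stopping rules, if $K\log\log K$ is integrable. Under a first moment alone, doubling the sample size can fail, whereas multiplying it by its logarithm always succeeds.

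**Arbitrary Lipschitz sample functions.** Strict differentiability can be dropped from both sufficiency statements if the effective sample size satisfies $N_n/n\to\infty$. For $N_n=c(n+1)$, with any positive integer $c$, a finite difference implementation can converge to a nonstationary point.

Necessity in the first two results concerns the whole class of runs allowed in [1], whose model Hessians may be any bounded sequence. It is not claimed for a particular Hessian rule. The sufficiency argument also applies to the Armijo rule, and to a random search for nonsmooth $f$.

The closest earlier argument is that of Mairal, Bach, Ponce and Sapiro [7], who split the change in a growing sample average into a martingale and a summable part. Its weighted version for majorization-minimization [8] requires $\alpha>3/4$ in the third example. We use their splitting. The exact conditions, the treatment of heavy tails and the converse theorems are our contributions. A tail condition equivalent to (3) with unrestricted sample sizes occurs in the refined strong law of Li, Qi and Rosalsky [9].

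Section 2 fixes notation. Section 3 bounds the total decrease of any descent algorithm, and Section 4 treats difference quotients. Section 5 proves the convergence theorems and Section 6 their converses.

## 2 Notation and Preliminary Results

The letter $C$ denotes constants that may change from line to line. We assume the following throughout.

**A 2.1.** The nonempty compact convex set $\mathcal X$ lies in the interior of a compact convex set $\mathcal D$. Each $F(x,\cdot)$ is integrable, and $|F(x,\zeta)-F(y,\zeta)|\le K(\zeta)\|x-y\|_2$ on $\mathcal D$, where $\mathbb EK<\infty$.

The starting point $x_0$ is deterministic. Our algorithms use only differences of values of one $f_n$, so we may assume that $F(x_0,\zeta)=0$. We write $\|\cdot\|_\infty$ for the supremum norm on $\mathcal D$, and $K_i:=K(\zeta_i)$. All filtrations may include auxiliary randomness independent of the sample.

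**Definition 2.1.** A *design* consists of deterministic finite sets $I_0\subset I_1\subset\cdots$ and deterministic probability vectors $w^n$ supported on $I_n$. Its effective sample size is $N_n:=\|w^n\|_2^{-2}$. It is *consistent* if $\sum_iw_i^nY_i\to\mathbb EY_1$ a.s. for every bounded i.i.d. sequence. Iterates are *nonanticipating* if $x_{n+1}$ is measurable with respect to $\mathcal F_n:=\sigma(\zeta_i:i\in I_n)$.

Consistency implies $N_n\to\infty$. By Hoeffding's inequality, it holds whenever $N_n/\log n\to\infty$.

**Definition 2.2.** Let $\mathcal N$ be an infinite set of positive integers, let $\hat f_N:=N^{-1}\sum_{i\le N}F(\cdot,\zeta_i)$, and let $\mathcal G_N:=\sigma(\zeta_1,\dots,\zeta_N)$. Sampling is *cumulative with sizes in $\mathcal N$* if $f_n=\hat f_{N_n}$, where the $N_n$ are nondecreasing $\mathcal N$-valued stopping times tending to infinity. Iterates are *nonanticipating* if $x_{n+1}$ is $\mathcal G_{N_n}$-measurable.

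Let $\mathcal J$ be the set of $k\geq 0$ such that $[2^k,2^{k+1})$ meets $\mathcal N$. We will assume one of two conditions.

**A 2.2.** The weights form a consistent design, $\mathbb EK^2<\infty$, and (2) holds.

**A 2.3.** Sampling is cumulative with sizes in $\mathcal N$, and

$$
\Sigma(K,\mathcal N):=\sum_{k\in\mathcal J}\int_0^{2^k}\min\{2^{-k},\mathbb P(K>t)\}\,dt<\infty. \tag{3}
$$

**Lemma 2.1.** Let $\mathbb EK<\infty$. Then (3) holds if $\mathbb E[K\log\log(K+3)]<\infty$, or if consecutive elements $N<N'$ of $\mathcal N$ satisfy $N'\ge N\log N$. It fails if $\mathcal N=\{1,2,4,\dots\}$ and $\mathbb P(K>t)=1/(t\log t\,(\log\log t)^2)$ for large $t$.

**Proof.** Exchange the sum and the integral. For $t\ge3$, the terms with $2^k>t\log^2t$ total at most $2/(t\log^2t)$, which is integrable. Each remaining term is at most $\mathbb P(K>t)$. Their number is always $O(\log\log t)$, and it is bounded if $N'\ge N\log N$. In the last example, for large $t$ the terms with $t\le2^k\le t\log t$ all equal $\mathbb P(K>t)$, and $\int^\infty\mathbb P(K>t)\log\log t\,dt=\infty$. ∎

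**Lemma 2.2.** For deterministic numbers $c_1,\dots,c_m$,

$$
\mathbb E\Big\|\sum_ic_i\big(F(\cdot,\zeta_i)-f\big)\Big\|_\infty\le C\|c\|_2(\mathbb EK^2)^{1/2},
$$

where $C$ depends only on $\mathcal D$.

**Proof.** By symmetrization, the left side is at most $2\mathbb E\|\sum_i\epsilon_ic_iF(\cdot,\zeta_i)\|_\infty$, with independent random signs $\epsilon_i$. Given the sample, this process vanishes at $x_0$ and has subgaussian increments for the metric $(\sum_ic_i^2K_i^2)^{1/2}\|x-y\|_2$. The entropy integral of $\mathcal D$ is finite, so Dudley's inequality [10, Theorem 8.1.3] and Jensen's inequality give the result. ∎

**Lemma 2.3.** If $x^*$ is a limit point of $\{x_n\}$ and $\sum_{n:x_n\in U}\|x_{n+1}-x_n\|_2<\infty$ for a neighborhood $U$ of $x^*$, then $x_n\to x^*$.

**Proof.** Let $B(x^*,2\varepsilon)\subset U$. Choose $m$ such that $\|x_m-x^*\|_2<\varepsilon$ and the tail of the series from $m$ is less than $\varepsilon$. By induction, $x_n\in B(x^*,2\varepsilon)$ for all $n\ge m$. ∎

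## 3 The Total Decrease of Descent Algorithms

The accumulated effect of changing the approximation is

$$
R_n:=\sum_{m<n}(f_{m+1}-f_m)(x_{m+1}).
$$

We show that $R_n$ converges. We will also need the strong law

$$
\sum_iw_i^nY(\zeta_i)\to\mathbb EY\quad\text{a.s., whenever }|Y|\le CK. \tag{4}
$$

For a design, write $w^{n+1}-w^n=p^n+q^n$, with $p^n$ supported on $I_n$ and $q^n$ supported outside $I_n$. Then $a_n=\|p^n\|_2$. Setting $b_n:=\|q^n\|_2$, we have

$$
b_n^2=\|w^{n+1}\|_2^2-\|w^n+p^n\|_2^2\le\|w^{n+1}\|_2^2-\|w^n\|_2^2+2\|w^n\|_2\,a_n. \tag{5}
$$

**Lemma 3.1.** Under A 2.2, (4) holds and $R_n$ converges a.s. for any nonanticipating iterates.

**Proof.** By (2) and (5), $\sum b_n^2<\infty$. With $G_i:=F(\cdot,\zeta_i)-f$,

$$
R_{n+1}-R_n=\sum_ip_i^nG_i(x_{n+1})+\sum_iq_i^nG_i(x_{n+1}).
$$

By Lemma 2.2, the first term has expected absolute value at most $Ca_n$. The second is a martingale difference with variance at most $Cb_n^2$, because $x_{n+1}$ is $\mathcal F_n$-measurable. Hence both series converge a.s.

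The same argument, applied to $Y(\zeta_i)-\mathbb EY$, shows that the averages in (4) converge a.s. Their variances tend to zero, which identifies the limit. ∎

With only a first moment, the two series need not converge separately. We therefore use a different centering in each dyadic range of sample sizes.

**Lemma 3.2.** Under A 2.3, (4) holds and $R_n$ converges a.s. for any nonanticipating iterates.

**Proof.** Here (4) is Kolmogorov's strong law. Let $\nu(N):=\min\{n:N_n>N\}$ and $z_N:=x_{\nu(N)}$. Then $z_N$ is $\mathcal G_N$-measurable, $z_N=z_{N-1}$ unless $N\in\mathcal N$, and

$$
R_n=\sum_{N=N_0}^{N_n-1}r_N,\qquad r_N:=(\hat f_{N+1}-\hat f_N)(z_N).
$$

Let $t_k:=\inf\{t\ge0:\mathbb P(K>t)\le2^{-k}\}$. Put $F^k:=F\min\{1,t_k/K\}$, with $F^k:=0$ where $K=0$, and $\phi_k:=\mathbb EF^k$. Then

$$
\sum_k\|\phi_{k+1}-\phi_k\|_\infty\le C\sum_k\mathbb E[K\wedge t_{k+1}-K\wedge t_k]\le C\,\mathbb EK. \tag{6}
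$$

Define

$$
v_k:=2^{-k/2}\big(\mathbb E(K\wedge t_k)^2\big)^{1/2},\qquad h_k:=2^{-k}\sum_{i\le2^{k+1}}(K_i-t_k)_+.
$$

Since $t_0=0$ and $K\wedge t_k\le\sum_{j=1}^kt_j1\{K>t_{j-1}\}$, we get

$$
\sum_kv_k\le\sum_k2^{-k/2}\sum_{j=1}^k t_j2^{-(j-1)/2}\le C\sum_jt_j2^{-j}\le C\,\mathbb EK.
$$

The last inequality uses $\mathbb EK\ge\sum_j(t_j-t_{j-1})2^{-j}$.

Almost surely, $\max_{i\le2^{k+1}}K_i\le2^k$ for large $k$. If $K_i$ is replaced by $K_i\wedge2^k$ in $h_k$, the expectation is at most twice the $k$th term of (3). Thus $\sum_{k\in\mathcal J}h_k<\infty$ a.s.

Fix $k\in\mathcal J$. For $2^k\le N\le2^{k+1}$, write $\hat f_N=\phi_k+M_N/N+T_N/N$, where

$$
M_N:=\sum_{i\le N}\big(F^k(\cdot,\zeta_i)-\phi_k\big),\qquad T_N:=\sum_{i\le N}(F-F^k)(\cdot,\zeta_i).
$$

On this range, the size and the total variation of $T_N/N$ in the supremum norm are at most $Ch_k$. Also,

$$
\frac{M_{N+1}}{N+1}-\frac{M_N}N=\frac{M_{N+1}-M_N}{N+1}-\frac{M_N}{N(N+1)}.
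$$

Evaluated at $z_N$, the first terms on the right are martingale differences with total variance at most $Cv_k^2$. Lemma 2.2 gives $\mathbb E\|M_N\|_\infty\le CNv_k$. By Doob's inequality, the quantity

$$
E_k:=\max_{2^k\le j\le2^{k+1}}\Big|\sum_{N=2^k}^{j-1}r_N\Big|+\|\hat f_{2^k}-\phi_k\|_\infty+\|\hat f_{2^{k+1}}-\phi_k\|_\infty
$$

is at most $Ch_k$ plus a nonnegative variable with mean at most $Cv_k$. Therefore $\sum_{k\in\mathcal J}E_k<\infty$ a.s.

Finally, let $k<k'$ be consecutive elements of $\mathcal J$. On $2^{k+1}\le N<2^{k'}$ the point $z_N$ is constant, so the sum of the $r_N$ telescopes. Its absolute value is at most $E_k+E_{k'}+\|\phi_{k'}-\phi_k\|_\infty$, and these bounds are summable by (6). Every $N_n$ lies in a range indexed by $\mathcal J$, so $\{R_n\}$ is a Cauchy sequence. ∎

**Theorem 3.3.** Suppose that A 2.2 or A 2.3 holds. Let $\{x_n\}\subset\mathcal X$ be nonanticipating, with $D_n:=f_n(x_n)-f_n(x_{n+1})\ge0$. Then, almost surely, $\sum D_n<\infty$ and $f(x_n)$ converges.

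**Proof.** By (4), the $f_n$ have bounded Lipschitz constants and converge to $f$ on a countable dense set. Hence they converge uniformly. In the identity

$$
f_n(x_n)=f_0(x_0)-\sum_{m<n}D_m+R_n,
$$

the left side is bounded and $R_n$ converges. Both assertions follow. ∎

## 4 Approximating Difference Quotients

For $\delta\ge0$, let

$$
\omega_n(\delta):=\sup_{x,y\in\mathcal X,\ x\ne y}\frac{|(f_n-f)(x)-(f_n-f)(y)|}{\|x-y\|_2+\delta}.
$$

The argument in [1, Lemma 3.2] becomes valid when differentiability is strengthened as follows; compare [11].

**A 4.1.** For each $x\in\mathcal X$, $F(\cdot,\zeta)$ is a.s. strictly differentiable at $x$.

**Lemma 4.1.** If (4) and A 4.1 hold, then $\omega_n(0)\to0$ a.s.

**Proof.** Fix $x\in\mathcal X$ and $\varepsilon>0$. Let $L_r(\zeta)\le2K(\zeta)$ be the Lipschitz constant of $y\mapsto F(y,\zeta)-\nabla F(x,\zeta)^Ty$ on $B(x,r)$. By A 4.1 and dominated convergence, $\mathbb EL_r<\varepsilon$ for some $r>0$. Apply (4) to $L_r$ and to $\nabla F(x,\cdot)$. The Lipschitz constant of $f_n-f$ on this ball then has upper limit at most $2\varepsilon$. The interiors of finitely many such balls cover the convex set $\mathcal X$, so $\limsup\omega_n(0)\le2\varepsilon$. ∎

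Without any differentiability, a standard covering argument controls all subexponential scales.

**Lemma 4.2.** Suppose that (4) holds, and that either sampling is cumulative or the weights form a design with $N_n/\log n\to\infty$. Then, almost surely, $\omega_n(\delta_n)\to0$ for every positive sequence with $\log^+(1/\delta_n)=o(N_n)$.

**Proof.** By (4), the part $F1\{K>R\}$ contributes at most $2\mathbb E[K1\{K>R\}]$ to the upper limit. We may therefore assume that $K\le R$.

Fix $\varepsilon\in(0,1)$ and set $\delta:=\exp(-\varepsilon^2N_n/(8lR^2))$. Take an $\varepsilon\delta$-net of $\mathcal X$ with at most $(C/(\varepsilon\delta))^l$ points. By Hoeffding's inequality, the difference quotient of $f_n-f$ at a given pair exceeds $\varepsilon$ in absolute value with probability at most $2\exp(-\varepsilon^2N_n/(2R^2))$. The union bound over pairs in the net is $C_\varepsilon\exp(-\varepsilon^2N_n/(4R^2))$.

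For a design, this is summable in $n$. For cumulative sampling, apply the bound to each deterministic $N$ and sum over $N$. Since $f_n-f$ is $2R$-Lipschitz, passing to nearest net points gives $\omega_n(\delta)\le(4R+2)\varepsilon$ for large $n$. Eventually $\delta_n\ge\delta$, and $\omega_n$ is nonincreasing. ∎

The proof applies equally on $\mathcal D$. In particular, if $f$ is continuously differentiable, finite differences of $f_n$ with such spacings $\delta_n\to0$ converge to $\nabla f$ uniformly on $\mathcal X$.

## 5 Convergence of the Algorithms

### 5.1 Trust Region Algorithms

Let $\Gamma(x,g):=\max_{y\in\mathcal X}g^T(x-y)$, so that $S=\{x\in\mathcal X:\Gamma(x,\nabla f(x))=0\}$. The following is Algorithm 8.2 of [1], with quadratic models and this optimality function.

**Algorithm 5.1.** Fix a norm $\|\cdot\|$ and constants $0<\eta_1\le\eta_2<1$, $0<\sigma_1\le\sigma_2<1<\sigma_3$, $\mu,\kappa>0$ and $0<\Delta_0\le\Delta_{\max}$.

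**Step 1:** Select a model $m_n(d)=g_n^Td+\frac12d^TH_nd$ with $\|H_n\|_2\le\kappa$. If $\Gamma_n:=\Gamma(x_n,g_n)=0$, keep the point and the radius and end the iteration.

**Step 2:** Select $d_n$ with $x_n+d_n\in\mathcal X$, $\|d_n\|\le\Delta_n$ and $-m_n(d_n)\ge\mu\Gamma_n\min\{1,\Delta_n,\Gamma_n\}$.

**Step 3:** Compute $\rho_n:=(f_n(x_n+d_n)-f_n(x_n))/m_n(d_n)$. Accept $x_{n+1}=x_n+d_n$ if $\rho_n\ge\eta_1$, and otherwise keep $x_{n+1}=x_n$.

**Step 4:** Select

$$
\Delta_{n+1}\in\begin{cases}[\Delta_n,\min\{\sigma_3\Delta_n,\Delta_{\max}\}]&\text{if }\rho_n\ge\eta_2,\\ [\sigma_2\Delta_n,\Delta_n]&\text{if }\eta_1\le\rho_n<\eta_2,\\ [\sigma_1\Delta_n,\sigma_2\Delta_n]&\text{if }\rho_n<\eta_1.\end{cases}
$$

An exact minimizer of the model satisfies Step 2 for a constant $\mu$ depending only on $\kappa$, $\mathcal X$ and the norm. To see this, minimize the model along the segment towards a point attaining $\Gamma_n$.

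**A 5.1.** The function $f$ is continuously differentiable near $\mathcal X$, the iterates are nonanticipating, and $g_n-\nabla f(x_n)\to0$ a.s.

**Theorem 5.1.** Suppose that A 5.1 holds, together with A 2.2 or A 2.3. Suppose also that one of the following holds a.s.:

(a) $\omega_n(0)\to0$, as is the case under A 4.1;

(b) $N_n/n\to\infty$.

Then, almost surely, every limit point of Algorithm 5.1 lies in $S$.

**Proof.** Theorem 3.3 gives $\sum D_n<\infty$. Also $\omega_n(\Delta_n)\to0$. In case (b) this follows from Lemma 4.2, because $\Delta_n\ge\sigma_1^n\Delta_0$.

Suppose that $x^*\notin S$ is a limit point. By continuity of $\Gamma$, there is a neighborhood $U$ of $x^*$ such that $\Gamma_n$ is bounded away from zero for large $n$ with $x_n\in U$. Since $\Delta_n\le\Delta_{\max}$, there is $\gamma>0$ such that, for these $n$,

$$
-m_n(d_n)\ge\gamma\Delta_n. \tag{7}
$$

If such an iteration is accepted, then $D_n\ge\eta_1\gamma\Delta_n$. Thus the radii of the accepted iterations in $U$ are summable, and Lemma 2.3 gives $x_n\to x^*$.

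From some index on, each iteration is therefore accepted or rejected. The radii of the accepted ones tend to zero and then grow by a factor of at most $\sigma_3$. Each rejection multiplies the radius by at most $\sigma_2$. Hence $\Delta_n\to0$. By A 5.1,

$$
|f_n(x_n+d_n)-f_n(x_n)-m_n(d_n)|\le C\omega_n(\Delta_n)\Delta_n+o(\Delta_n)=o(\Delta_n).
$$

Together with (7), this gives $\rho_n\to1$. Then $\Delta_n$ is eventually nondecreasing, which is a contradiction. ∎

### 5.2 Line Search Methods

**Corollary 5.2.** In Theorem 3.3, suppose also that $f(\bar x)<f(\tilde x)$ whenever $(\tilde x,\bar x)$ is a limit point of $(x_n,x_{n+1})$ with $\tilde x\notin S$. Then a.s. all limit points lie in $S$.

**Proof.** By compactness, each limit point $\tilde x$ belongs to a limiting pair $(\tilde x,\bar x)$. Since $f(x_n)$ converges, $f(\bar x)=f(\tilde x)$. ∎

The proof of [1, Theorem 7.24] verifies this hypothesis for the Armijo rule, under the assumptions of that theorem. With the arcs of [1, Section 7.1], that rule never increases $f_n$, so the corollary applies to it.

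Differentiability of $f$ can also be dropped. Call $x\in\mathcal X$ *Clarke stationary* if the generalized directional derivative satisfies $f^\circ(x;y-x)\ge0$ for all $y\in\mathcal X$. We use a classical type of random search; see [12] for smooth deterministic problems.

**Algorithm 5.2.** Fix deterministic $\delta_n\in(0,1]$ with $\delta_n\to0$ and $\sum\delta_n=\infty$.

**Step 1:** Draw $\Phi_n$, independently of the sample and of earlier draws, from a fixed distribution with support $\mathcal X$.

**Step 2:** Move to $x_n+\delta_n(\Phi_n-x_n)$ if this lowers $f_n$. Otherwise stay at $x_n$.

**Theorem 5.3.** Suppose that A 2.3 holds with deterministic sample sizes, or that A 2.2 holds with $N_n/\log n\to\infty$. If $\log(1/\delta_n)=o(N_n)$, then a.s. every limit point of Algorithm 5.2 is Clarke stationary for (P).

**Proof.** Fix a countable base of nonempty relatively open subsets of $\mathcal X$. Condition on the whole sample and apply Lévy's extension of the Borel–Cantelli lemma to the draws. Almost surely, for all $U,V$ in the base,

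$$
\sum_n\delta_n1\{x_n\in U,\ \Phi_n\in V\}<\infty\quad\Longrightarrow\quad\sum_n\delta_n1\{x_n\in U\}<\infty. \tag{8}
$$

Suppose that a limit point $x^*$ has $f^\circ(x^*;y^*-x^*)<0$ for some $y^*\in\mathcal X$. There are base sets $U\ni x^*$ and $V\ni y^*$, and $\gamma>0$, such that $f(x+\delta(y-x))\le f(x)-2\gamma\delta$ for $x\in U$, $y\in V$ and small $\delta$.

By Lemma 4.2, $D_n\ge\gamma\delta_n$ for large $n$ with $x_n\in U$ and $\Phi_n\in V$. By Theorem 3.3, both series in (8) converge. Lemma 2.3 gives $x_n\to x^*$, and then $\sum\delta_n<\infty$, which is a contradiction. ∎

The choice $\delta_n=\max\{1/(n+1),1/N_n\}$ always meets the step size conditions. In the cumulative case, the sample may therefore grow arbitrarily slowly.

## 6 Necessity of the Sampling Conditions

### 6.1 A Test Problem

We need a function whose critical values fill an interval [13], and we use the sum construction of Grinberg [14]. Fix an integer $r\ge1$ and put $q:=3^r$. On each gap of length $3^{-j}$ of the middle-thirds Cantor set, place a rescaled copy of a fixed smooth bump that is positive exactly on the gap and has integral $(1-1/q)(q+1)^{-j}$. Let $\phi$ be the primitive of their sum with $\phi(0)=0$.

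The derivatives of these bumps of order less than $r$ are $O((3^r/(q+1))^j)$. Hence $\phi$ is $C^r$, and $\phi'$ vanishes on the Cantor set. Summing the integrals gives

$$
\phi\Big(\sum_j2\epsilon_j3^{-j}\Big)=\sum_j\epsilon_j(q+1)^{-j},\qquad\epsilon_j\in\{0,1\}.
$$

Let $W(y):=\sum_{i=1}^q\phi(y_i)$, which maps $[0,1]^q$ into $[0,1]$. Expansion in base $q+1$ provides, for each level in $[0,1]$, a point of that level at which $\nabla W=0$.

Fix such a point $y^\circ$ of level $1/2$, with coordinates ordered so that $y^\circ_1<1$. Let $y^\dagger:=(t,1,\dots,1)$, where $t$ lies in a gap and is so close to $1$ that

$$
0<\nabla W(y^\dagger)^T(y^\dagger-y^\circ)\le2\big(W(y^\dagger)-\tfrac12\big). \tag{9}
$$

For a real symmetric integrable $\zeta$ and $x=(y,v,u)\in[0,1]^q\times[-1,1]^2$, define

$$
F(x,\zeta):=W(y)+\tfrac12u^2+\tfrac12\zeta(3v-v^3). \tag{10}
$$

The sample functions are $C^r$, with Lipschitz constants at most $C(1+|\zeta|)$. Moreover $f_n=F(\cdot,\lambda_n)$, where $\lambda_n:=\sum_iw_i^n\zeta_i$. For signs $s_n$ determined by the observations available at iteration $n$, and a starting index $m$, put

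$$
V_j:=\sum_{n=m}^{j-1}s_n(\lambda_{n+1}-\lambda_n).
$$

**Lemma 6.1.** Suppose that $\lambda_n\to0$ a.s. Suppose that for each $\varepsilon>0$ and all sufficiently large $m$, there are $m'>m$ and such signs with

$$
\mathbb P\Big(\min_{m\le j\le m'}V_j\ge-\tfrac18,\ \ V_{m'}\ge1\Big)\ge1-\varepsilon. \tag{11}
$$

Then for each $\varepsilon>0$, some run of Algorithm 5.1 on (10) satisfies A 5.1 and has a nonstationary limit point with probability at least $1-\varepsilon$. The run uses $g_n=\nabla f_n(x_n)$, positive definite $H_n$, and exact minimizers of the models.

**Proof.** We first specify the iterates. Choose successive disjoint windows $[m,m'+1]$ such that, with probability at least $1-\varepsilon$, the event in (11) occurs in all of them and $|\lambda_n|\le1/8$ throughout them. Set $s_{m'}:=1$ in each window.

Start at $(y^\circ,1,1)$ and always take $u_n=2^{-n}$. Outside the windows, leave $(y,v)$ unchanged. In a window, set $v_{n+1}:=s_n$, and take $y_{n+1}$ to be a critical point of $W$ of level

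$$
\ell_{n+1}:=W(y_n)+\lambda_n(v_n-s_n).
$$

This leaves $W(y)+\lambda_nv$ unchanged. The first time that $\ell_{n+1}\ge1$, take $y_{n+1}:=y^\dagger$ instead. At the next iteration return to $y^\circ$ without changing $v$, and wait for the next window. If a prescribed level is negative, or if level $1$ has not been reached at iteration $m'$, leave $(y,v)$ unchanged from then on.

Summation by parts gives

$$
\ell_{j+1}=\tfrac12+\lambda_mv_m-\lambda_js_j+V_j.
$$

On the event above, the levels stay positive and reach $1$ in every window. Thus $(y^\dagger,1,0)$ or $(y^\dagger,-1,0)$ is a limit point. By (9), neither is stationary.

It remains to realize this sequence as a run. Put $d:=x_{n+1}-x_n$. Since $v_n=\pm1$, the sample gradient is $g=(\nabla W(y_n),0,u_n)=\nabla f(x_n)$, and

$$
-g^Td=\nabla W(y_n)^T(y_n-y_{n+1})+\tfrac12u_n^2>0.
$$

Define

$$
H_n:=\frac{gg^T}{-g^Td}+I-\frac{dd^T}{\|d\|_2^2}.
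$$

This matrix is positive definite and satisfies $H_nd=-g$. Its norm is at most $3$ when $\nabla W(y_n)=0$, and is bounded by a constant when $y_n=y^\dagger$.

Take a constant radius larger than the diameter of $\mathcal X$. Then $d$ minimizes the model, with predicted decrease $-g^Td/2$. The term $u^2/2$ decreases by $3u_n^2/8\ge u_n^2/4$. The term $W(y)+\lambda_nv$ does not increase, and it decreases by $W(y^\dagger)-1/2$ when $y_n=y^\dagger$. By (9), $\rho_n\ge1$ at every iteration. Hence all steps are accepted and the radius may stay constant. ∎

### 6.2 The Conditions on Weights and Tails

For a design, we follow the sign of the predictable part of the increment. This device is familiar from arbitrage theory [15].

**Theorem 6.2.** For a consistent design, the following are equivalent.

(i) $\sum a_n<\infty$.

(ii) On every problem satisfying A 4.1 and $\mathbb EK^2<\infty$, every run of Algorithm 5.1 satisfying A 5.1 a.s. has only stationary limit points.

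**Proof.** Theorem 5.1 shows that (i) implies (ii). Suppose that $\sum a_n=\infty$, and let $\zeta$ in (10) be uniform on $[-1,1]$. Consistency gives $\lambda_n\to0$ a.s. Write $\lambda_{n+1}-\lambda_n=A_n+B_n$, where $A_n:=\sum_ip_i^n\zeta_i$ and $B_n:=\sum_iq_i^n\zeta_i$. Choose $s_n$ with $s_nA_n=|A_n|$.

Fix a large $\Lambda$. Since $a_n\le2$, we can choose $m'$ with $\Lambda\le\sum_{n=m}^{m'-1}a_n\le\Lambda+2$. All sums below are over this range. By (5),

$$
\sum b_n^2\le\tau^2+2\tau(\Lambda+2),\qquad\tau:=\sup_{n\ge m}\|w^n\|_2.
$$

By Doob's inequality, with probability tending to one as $m\to\infty$, all partial sums of the martingale differences $s_nB_n$ lie in $[-1/8,1/8]$.

A log-concave density on the line with variance $\sigma^2$ is bounded by $1/\sigma$ [16, Lemma 5.5]. For $a_n>0$, the variable $A_n/a_n$ has such a density with variance $1/3$. Thus

$$
\mathbb P(|A_n|\le4a_n/\Lambda)\le8\sqrt3/\Lambda.
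$$

If $\sum|A_n|<2$, the indices with $|A_n|\le4a_n/\Lambda$ carry at least half of $\sum a_n$. By Markov's inequality, this has probability at most $16\sqrt3/\Lambda$. Taking first $\Lambda$ and then $m$ large proves (11). Lemma 6.1 now shows that (ii) fails. ∎

**Theorem 6.3.** Let $K_0\ge0$ be integrable and let $\mathcal N$ be infinite. The following are equivalent.

(i) $\Sigma(K_0,\mathcal N)<\infty$.

(ii) On every problem satisfying A 4.1 with $K$ distributed as $1+K_0$, and under all cumulative sampling with sizes in $\mathcal N$, every run of Algorithm 5.1 satisfying A 5.1 a.s. has only stationary limit points.

**Proof.** Since $\Sigma(1+K_0,\mathcal N)\le2+\Sigma(K_0,\mathcal N)$, Theorem 5.1 shows that (i) implies (ii).

Suppose that (i) fails. Use (10) with $\zeta$ symmetric and $|\zeta|$ distributed as $K_0$. Multiplying $F$ and the models by a small constant makes $1+|\zeta|$ a Lipschitz constant.

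The series in (3) diverges over the even or over the odd elements of $\mathcal J$. Choose one element of $\mathcal N$ from each corresponding dyadic range, and list these as $N_0<N_1<\cdots$. Then $\theta_n:=N_n/N_{n+1}\le1/2$, and

$$
\lambda_{n+1}=\theta_n\lambda_n+B_n,\qquad B_n:=\frac1{N_{n+1}}\sum_{N_n<i\le N_{n+1}}\zeta_i.
$$

If $N_{n+1}\in[2^k,2^{k+1})$, Lévy's inequality for symmetric summands gives

$$
\mathbb P(N_{n+1}|B_n|>t)\ge\tfrac12\mathbb P\Big(\max_{N_n<i\le N_{n+1}}|\zeta_i|>t\Big)\ge C^{-1}\min\{1,2^k\mathbb P(K_0>t)\}.
$$

Integrating over $0\le t\le2^k$ shows that $\sum\mathbb E\min\{1,|B_n|\}=\infty$. The $B_n$ are independent, so a.s. $\sum|B_n|=\infty$, and hence $\sum|\lambda_n|=\infty$. By the strong law, $\lambda_n\to0$.

Choose $s_n$ with $s_n\lambda_n=-|\lambda_n|$. Then

$$
s_n(\lambda_{n+1}-\lambda_n)=(1-\theta_n)|\lambda_n|+s_nB_n.
$$

The variables $s_nB_n$ are independent and symmetric. By the zero-one law, their partial sums a.s. do not tend to $-\infty$. Thus $\limsup V_j=\infty$.

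We also have $s_n(\lambda_{n+1}-\lambda_n)\ge|\lambda_n|-|\lambda_{n+1}|$, so $V_j+|\lambda_j|$ is nonnegative and nondecreasing. Consequently $V_j\ge-|\lambda_j|$ and $V_j\to\infty$ a.s. This proves (11), and Lemma 6.1 applies. ∎

### 6.3 The Growth Condition

Finally, we show that "superlinear" cannot be replaced by "linear" in Theorem 5.1(b). We fix one implementation of Algorithm 5.1:

- The norm is the maximum norm, and $H_n=0$.
- The vector $g_n$ is the forward difference gradient of $f_n$ with spacing $\Delta_n/64$.
- The step minimizes the model, and its coordinates are zero where $g_n$ is zero.
- The radius starts at $\Delta_0=\Delta_{\max}=8$. It is doubled, up to $\Delta_{\max}$, when $\rho_n\ge\eta_2$, and is halved otherwise.

In the example, the position of the iterate records signs of sample averages, and these signs are then used to make descent steps look unfavorable. Combining signs in this way is a known method of overfitting a reused sample [17].

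**Theorem 6.4.** Let $\varepsilon>0$, and let sampling be cumulative with either

(a) $N_n=c(n+1)$, where $c$ is any positive integer, or

(b) $N_n=\lceil\sqrt{n+1}\,\rceil$.

There is a problem on $[-10,10]^2$, with $K$ constant and $f\in C^\infty$, for which the following holds with probability at least $1-\varepsilon$. The implementation above converges to a nonstationary point, and $g_n-\nabla f(x_n)\to0$.

In case (b), $F(\cdot,\zeta)$ is moreover a.s. differentiable at each fixed point, so assumptions A 3.1–A 3.3 of [1] hold.

**Proof.** Put $r_k:=4^{-k}$. For a word $s\in\{-1,1\}^k$, define a center and a horizontal strip by

$$
c_s:=\sum_{j=1}^kr_{j-1}(1,-s_j),\qquad \mathcal T_s:=\{x:|e_2^T(x-c_s)|\le r_k/4\}.
$$

The strips of proper extensions of $s$ are at vertical distance at least $2r_k/3$ from $c_s$, on the side determined by the next letter. Thus all the strips are disjoint.

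Consider the finite set consisting of $0$, the points $2^je_i/64$ with $0\le j\le3$ and $i=1,2$, and the points $2e_1,4e_1,8e_1$. Choose smooth functions $P$ and $Q$ with compact support in $\{|e_2^Tx|<1/4\}$. On this finite set, let $P$ vanish except that $P(e_2/64)=1$, and let $Q$ vanish except that $Q(2e_1)=Q(4e_1)=Q(8e_1)=8$.

Let $\zeta=(\xi_1,\xi_2,\dots)$ have independent coordinates, uniform on $[-1,1]$. For $s$ of length $k\geq1$, put $Z_s:=k^{-1/2}\sum_{j\le k}s_j\xi_j$. Define $\chi_s:=1$ if $k<k_0$, and $\chi_s:=\psi_k(Z_s)$ otherwise. The odd functions $\psi_k:\mathbb R\to[-1,1]$, the integer $k_0\geq1$ and a slope $\beta\in(0,1]$ will be chosen below. With $\beta_k:=\beta(1-\eta_2)/(64(k+1))$, set $F(x,\zeta):=-\beta e_1^Tx+G(x,\zeta)$, where

$$
G(x,\zeta):=\sum_{k\ge0}\ \sum_{s\in\{-1,1\}^k}r_k\Big[\beta_k\xi_{k+1}P\Big(\frac{x-c_s}{r_k}\Big)+\chi_sQ\Big(\frac{x-c_s}{r_k}\Big)\Big].
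$$

The summands have disjoint supports and uniformly bounded gradients, so $K$ can be taken constant. All but finitely many have mean zero, so $f$ is smooth.

Write $\xi_{ij}$ for the $j$th coordinate of $\zeta_i$. Define

$$
\hat s_j:=\operatorname{sign}\sum_{i\le N_{4j-1}}\xi_{ij},\qquad Z_{ik}:=k^{-1/2}\sum_{j\le k}\hat s_j\xi_{ij}.
$$

Suppose that

$$
\frac1{N_n}\sum_{i\le N_n}\psi_k(Z_{ik})\ge\beta\quad\text{for all }k\ge k_0\text{ and }4k\le n\le4k+2. \tag{12}
$$

Start at $x_0=0$. We claim that $x_{4k}=c_s$ with $s=(\hat s_1,\dots,\hat s_k)$, and that $\Delta_{4k}=8r_k$.

Assume this for some $k$. At the radii $8r_k$, $4r_k$ and $2r_k$, the model gradient is $-\beta e_1$ and the trial point is $c_s+\Delta_ne_1$. The average of $\chi_s$ is at least $\beta$, so $f_n$ changes by at least $-\beta\Delta_n+8r_k\beta\ge0$. All three steps are rejected.

At radius $r_k$, the second component of $g_n$ is $64\beta_k$ times the sample average of $\xi_{k+1}$. The step is $r_k(1,-\hat s_{k+1})$. Since $G$ vanishes at all centers,

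$$
\rho_n\ge\frac\beta{\beta+64\beta_k}\ge\frac1{2-\eta_2}\ge\eta_2.
$$

The step is accepted and the radius becomes $8r_{k+1}$, which proves the claim.

The iterates thus converge to an interior point outside all strips, where $\nabla f=-\beta e_1$. Also $g_n\to-\beta e_1$. It remains to show that the probability that (12) fails at a given $k$ is summable in $k$, since we can then choose $k_0$ large. We use the bound $\mathbb E|\sum_{i\le m}\xi_{ij}|\ge\sqrt m/3$, which follows from the second and fourth moments by Hölder's inequality.

**Case (a):** Here $N:=N_n\in[4ck,7ck]$. The variables $T_j:=\hat s_j\sum_{i\le N}\xi_{ij}$, $j\le k$, are independent and satisfy $\mathbb ET_j\ge\sqrt{4cj}/3$ and $\mathbb ET_j^4\le3N^2$. By Markov's inequality for fourth moments, $\sum_jT_j$ is at least half its mean, except with probability $O(k^{-2})$. In that case

$$
\frac1N\sum_{i\le N}Z_{ik}=\frac1{N\sqrt k}\sum_{j\le k}T_j\ge\gamma:=\frac1{32\sqrt c}.
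$$

The $N\times k$ matrix $(\xi_{ij})$ has squared operator norm at most $C_1N$, except with probability $2e^{-N}$, for an absolute constant $C_1\ge1$ [10, Theorem 4.4.5]. Then $N^{-1}\sum_iZ_{ik}^2\le C_1$.

Put $R:=2C_1/\gamma$ and $\psi_k(z):=\max\{-1,\min\{1,z/R\}\}$. Since $R\psi_k(z)\ge z-z^2/R$, the average in (12) is at least $\beta:=\gamma/(2R)$.

**Case (b):** Put $\psi_k(z):=\operatorname{sign}(z)1\{|z|>k^{1/8}\}$ and $\beta:=1/2$. For fixed $i$, the variables $\hat s_j\xi_{ij}$ are independent, lie in $[-1,1]$, and have nonnegative means. If $i\le\sqrt{2k}$ and $k/2\le j\le k$, the mean is at least $1/(3\sqrt{N_{4j-1}})$. Hence $\mathbb EZ_{ik}\ge k^{1/4}/11$ for $i\le\sqrt{2k}$.

By Hoeffding's inequality, $Z_{ik}>\mathbb EZ_{ik}-k^{1/8}$ for all $i\le N_n$, except with probability $N_n\exp(-k^{1/4}/2)$. For large $k$, no term in (12) is then negative, and at least half of the terms equal $1$.

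To check differentiability, fix $x$. Unless $e_2^Tx=-\sum_jr_{j-1}\bar s_j$ for some infinite word $\bar s$, only finitely many strips meet a neighborhood of $x$, and $F$ is smooth there.

Suppose that $\bar s$ exists, so that $G(x,\zeta)=0$. Let $y\in\mathcal T_s$, where $s$ has length $k$ and its longest common prefix with $\bar s$ has length $j$. Then $\|y-x\|_2\ge r_j/3$, so

$$
|G(y,\zeta)|\le C\,4^{j-k}(\beta_k+|\chi_s|)\,\|y-x\|_2.
$$

By Hoeffding's inequality and the Borel–Cantelli lemma, a.s. $|Z_{(\bar s_1,\dots,\bar s_k)}|\le k^{1/8}/2$ for large $k$. For such $k\geq k_0$, $\chi_s\ne0$ forces $k-j\ge k^{5/8}/4$. Since $k\to\infty$ as $y\to x$, we obtain $G(y,\zeta)=o(\|y-x\|_2)$. ∎

**Remark.** In case (b), $\omega_n(0)$ cannot tend to zero a.s., since the proof of Theorem 5.1 would then give stationarity. Thus [1, Corollary 3.3] is false as stated, and the trust region algorithm itself can fail under its assumptions.

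## References

1. Source manuscript on iterative search algorithms with approximate function and derivative values (title and authors not given in the copy used).
2. M. Benaïm, Dynamics of stochastic approximation algorithms, *Séminaire de Probabilités XXXIII*, 1999.
3. R. Chen, M. Menickelly and K. Scheinberg, Stochastic optimization using a trust-region method and random models, *Math. Program.* 169, 2018.
4. J. Dzahini, S. Shashaani and C. Cartis, Sample complexity and scalability of adaptive-sampling trust-region methods for zeroth-order stochastic optimization, Part I, arXiv:2611.10296.
5. L. Tian and J. O. Royset, Failure of uniform laws of large numbers for subdifferentials and beyond, arXiv:2511.16568.
6. L. Tian and J. O. Royset, Lipschitzian SLLNs for random functions, arXiv:2607.20411.
7. J. Mairal, F. Bach, J. Ponce and G. Sapiro, Online learning for matrix factorization and sparse coding, *J. Mach. Learn. Res.* 11, 2010.
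8. J. Mairal, Stochastic majorization-minimization algorithms for large-scale optimization, *NIPS*, 2013.
9. D. Li, Y. Qi and A. Rosalsky, A refinement of the Kolmogorov–Marcinkiewicz–Zygmund strong law of large numbers, *J. Theoret. Probab.* 24, 2011.
10. R. Vershynin, *High-Dimensional Probability*, Cambridge University Press, 2018.
11. A. Shapiro and H. Xu, Uniform laws of large numbers for set-valued mappings and subdifferentials of random functions, *J. Math. Anal. Appl.* 325, 2007.
12. E. Bergou, E. Gorbunov and P. Richtárik, Stochastic three points method for unconstrained smooth minimization, *SIAM J. Optim.* 30, 2020.
13. H. Whitney, A function not constant on a connected set of critical points, *Duke Math. J.* 1, 1935.
14. E. L. Grinberg, On the smoothness hypothesis in Sard's theorem, *Amer. Math. Monthly* 92, 1985.
15. M. Beiglböck, W. Schachermayer and B. Veliyev, A direct proof of the Bichteler–Dellacherie theorem and connections to arbitrage, *Ann. Probab.* 39, 2011.
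16. L. Lovász and S. Vempala, The geometry of logconcave functions and sampling algorithms, *Random Structures Algorithms* 30, 2007.
17. A. Blum and M. Hardt, The Ladder: a reliable leaderboard for machine learning competitions, *ICML*, 2015.
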